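# Sharp sample complexity of multistage stochastic programs under an integrable Lipschitz modulus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case number of scenarios that the Sample Average Approximation (SAA) method needs on $T$-stage stochastic programs with sub-Gaussian, Lipschitz value functions. Reaiche (2016) bounded this number from above for stagewise independent data and Lipschitz moduli with exponential moments. We assume only that the moduli have a finite mean, and we obtain a smaller bound. In each stage the factor $\log(T/\epsilon)$ disappears and the confidence term is divided by $T-1$. A matching lower bound shows that the factor $(T-1)^{2(T-1)}$ is necessary. When the Lipschitz scale is large and the tolerance is small relative to the noise, the two bounds agree even in the leading constant, uniformly in the horizon and the confidence level. We solve the same problem for standard conditional sampling, where the data may be dependent. Finally, at a fixed confidence level and under a mild restriction on $T$, no other rule based on the same stagewise independent sample has a better constant than SAA.

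**Keywords:** Stochastic programming, Sample average approximation, Scenario trees, Sample complexity, Lower bounds

## 1 Introduction

We study the $T$-stage problem

$$\min_{x_1\in X_1}\Big\{f(x_1):=F_1(x_1)+\mathbb E_{|\xi_1}\Big[\inf_{x_2\in X_2(x_1,\xi_2)}F_2(x_2,\xi_2)+\dots+\mathbb E_{|\xi_{[T-1]}}\Big[\inf_{x_T\in X_T(x_{T-1},\xi_T)}F_T(x_T,\xi_T)\Big]\Big]\Big\}.\tag{1}$$

The decision $x_t$ lies in $\mathbb R^{n_t}$, and $\xi_{[t]}=(\xi_1,\dots,\xi_t)$ is the history of the data, with $\xi_1$ deterministic. The costs $F_t$ are continuous, the multifunctions $X_t$ are measurable, and $X_1$ is nonempty and closed.

The SAA method replaces the data by a sampled tree in which each node of stage $t$ has $N_{t+1}$ successors. We ask how many scenarios $N_2\cdots N_T$ are needed for every $\delta$-solution of the sampled problem to be an $\epsilon$-solution of (1), with probability at least $1-\alpha$. Throughout, $0\le\delta<\epsilon$, $\alpha\in(0,1)$, and

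$$K:=T-1,\qquad \Delta:=\epsilon-\delta,\qquad \ell:=\log(2/\alpha).$$

Sufficient sample sizes were found in [5, 14] for two stages and in [12, 13] for several stages. Our starting point is the result of Reaiche [9, Theorem 4 and Corollary 2]. It concerns stagewise independent problems with sub-Gaussian parameter $\sigma$, dimension $n$, and product of diameter and mean Lipschitz modulus at most $M$. The moduli must have exponential moments, quantified by two further constants $\gamma$ and $\beta$. The number of scenarios is then at most

$$\left(\frac{O(1)\sigma^2K^2}{\Delta^2}\Big[n\log\frac{O(1)\gamma MK}{\Delta}+\log\frac{4K}{\alpha}\Big]\ \vee\ \frac1\beta\log\frac{2K}{\alpha}\right)^{K}.\tag{2}$$

In [10], Reaiche showed that the power of $\epsilon$ is essentially right and that an additional factor growing with $K$ cannot be avoided. To our knowledge, the largest such factor known to be necessary is $K^K$, against $K^{2K}$ in (2).

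Several later works bear on (2). Heavy tails are treated in [7] for static problems and in [4] for multistage problems, with failure probabilities that decay polynomially. For static problems with a deterministic Lipschitz constant, Cheng et al. [1] determine the sample complexity up to absolute constants. For nested expectations, the estimates of [2, 11] place the confidence term in the outermost sample size. We know of no earlier result that determines the sample complexity of the class in [9], even up to a factor $O(1)^K$.

Put $H:=n\log(eM/\sigma)$. For the identical conditional sampling scheme used in [9], we prove that the sample complexity is

$$\left[(1+o(1))\,\frac{2\sigma^2K^2}{\Delta^2}\Big(\sqrt{H+\ell/K}+\sqrt{\ell/K}\Big)^2\right]^{K}.\tag{3}$$

For standard conditional sampling, with or without stagewise independence, it is

$$\left[(1+o(1))\,\frac{2\sigma^2K^2H}{\Delta^2}\right]^{K}\frac{\big(\sqrt{H+\ell}+\sqrt{\ell}\big)^2}{H}.\tag{4}$$

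Here $o(1)\to0$ as $M/\sigma\to\infty$ and $\Delta\sqrt{\log(en)}/\sigma\to0$, uniformly in $T$, $n$ and $\alpha\le1/4$. For every $M\ge\sigma$ and small tolerance, the formulas hold with $1+o(1)$ replaced by a quantity between two absolute constants. They hold for the class of [9], whatever $\gamma$ and $\beta$ are, and they still hold when the exponential moment condition is dropped.

Section 2 states the one-stage inequality behind the upper bounds. Section 3 derives the multistage upper bounds, states the lower bounds and obtains (3) and (4). Section 4 lists what remains open. The longer proofs are in three appendices.

## 2 An Exponential Bound for Static and Two-Stage Problems

A random variable $U$ is *$b$-sub-Gaussian* if $\mathbb Ee^{sU}\le e^{b^2s^2/2}$ for all $s\in\mathbb R$. Such a variable has mean zero. By Hölder's inequality, the sum of a $b$-sub-Gaussian and a $b'$-sub-Gaussian variable is $(b+b')$-sub-Gaussian. Norms are Euclidean and $\log^+z:=\max\{0,\log z\}$.

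Let $G(x,\xi)$ have a finite mean $g(x)$ for every $x$ in a nonempty set $\mathcal X\subseteq\mathbb R^n$. We assume the following, with $D,\sigma,L>0$.

- **(A1)** The diameter of $\mathcal X$ is at most $D$.
- **(A2)** For each $x\in\mathcal X$, the variable $G(x,\xi)-g(x)$ is $\sigma$-sub-Gaussian.
- **(A3′)** Almost surely, $G(\cdot,\xi)$ is $\chi(\xi)$-Lipschitz on $\mathcal X$, where $\mathbb E\chi(\xi)\le L$.

Condition (A3) of [9] also asks that the moment generating function of $\chi$ be finite near zero. Under (A3′), even the variance of $\chi$ may be infinite.

**Theorem 1.** *Assume (A1), (A2) and (A3′), and let $\xi^1,\dots,\xi^N$ be independent copies of $\xi$. Let $\theta\in(0,1/4]$,*

$$\bar H\ge n\Big[\log^+\frac{LD}{\sigma}+17\log\frac{16}{\theta}\Big],\qquad N\ge 512\,\theta^{-2}n\log n.$$

*Then, for $0<u\le\theta/16$,*

$$\log\mathbb E\exp\Big(\frac u\sigma\sup_{x\in\mathcal X}\sum_{j=1}^N\big[g(x)-G(x,\xi^j)\big]\Big)\le(1+7\theta)\Big(\bar H+\frac{Nu^2}{2}\Big).\tag{5}$$

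Apart from the factor $1+7\theta$, this is the bound that a set of $e^{\bar H}$ points would give. In particular, $\bar H$ does not grow with $N$ or with the required accuracy.

The argument in [9, 13] uses one net for all observations, so it has to control the sample mean of $\chi$. Our proof, in Appendix B, gives each observation a net adapted to its own modulus. A large modulus requires a finer net, but the logarithm of the size of that net grows only like $\log\chi$. Markov's inequality makes large moduli rare enough to pay for this.

Theorem 2 below, with $T=2$, gives the resulting sample size. For small $\Delta$ it is enough that

$$N\ge 2(1+7\theta)^2\,\frac{\sigma^2}{\Delta^2}\Big(\sqrt{\bar H+\ell}+\sqrt\ell\Big)^2 .$$

## 3 Sharp Sample Complexity for Multistage Problems

The value functions of (1) are given by $\mathcal Q_{T+1}:=0$ and

$$Q_t(x,\xi_{[t]}):=\inf_{y\in X_t(x,\xi_t)}\big\{F_t(y,\xi_t)+\mathcal Q_{t+1}(y,\xi_{[t]})\big\},\qquad \mathcal Q_t(x,\xi_{[t-1]}):=\mathbb E\big[Q_t(x,\xi_{[t]})\mid\xi_{[t-1]}\big].$$

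Replacing each conditional expectation by the average over the successors of a node defines $\hat Q_t$, $\hat{\mathcal Q}_t$ and $\hat f=F_1+\hat{\mathcal Q}_2$. Let $S^\epsilon$ be the set of $\epsilon$-minimizers of $f$ on $X_1$, and $\hat S^\delta$ the set of $\delta$-minimizers of $\hat f$. As in [9], the optimal-value functions and the event in the next definition are taken to be measurable.

**Definition 1** ([9, Definitions 3 and 4]). A vector $(N_2',\dots,N_T')$ is *viable* for an instance $p$ if

$$\mathbb P\big[\emptyset\ne\hat S^\delta\subseteq S^\epsilon\big]\ge1-\alpha\quad\text{whenever }N_t\ge N_t'\text{ for all }t.$$

The sample complexity $N(\epsilon,\delta,\alpha;p)$ is the infimum of $\prod_tN_t'$ over viable vectors. For a class $\mathcal C$, it is $N(\epsilon,\delta,\alpha;\mathcal C):=\sup_{p\in\mathcal C}N(\epsilon,\delta,\alpha;p)$.

We treat two ways of building the tree.

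- In the **identical scheme**, one i.i.d. sample of size $N_{t+1}$ serves all nodes of stage $t$, and different stages are sampled independently. With this scheme we always assume **(M0)**: the data are stagewise independent.
- In the **standard scheme**, each node draws its own successors, independently, from the conditional law given its history. Condition (M0) is not assumed.

The following notation lets us handle both at once. For $t=1,\dots,K$, set

$$\begin{aligned}&\text{identical scheme:}&&P_t:=1,&&\ell_t:=\ell/K;\\ &\text{standard scheme:}&&P_1:=1,\ \ P_t:=N_2\cdots N_t,&&\ell_1:=\ell,\ \ \ell_t:=0\quad(t\ge2).\end{aligned}\tag{6}$$

Thus $P_t$ is the number of samples of size $N_{t+1}$ that are drawn. In both schemes $\sum_t\ell_t=\ell$, and $P_t=1$ whenever $\ell_t>0$.

For $t=1,\dots,K$ we use the following conditions, with $D_t,\sigma_t,L_t>0$.

- **(Mt.1)** There is a compact set $\mathcal X_t\subseteq\mathbb R^{n_t}$ of diameter at most $D_t$. For $t=1$ it contains $X_1$. For $t\ge2$ it contains $X_t(x,\xi_t)$ for all $x\in\mathcal X_{t-1}$ and $\xi_t\in\operatorname{supp}(\xi_t)$.
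- **(Mt.2)** For almost every $\xi_{[t]}$ and all $x\in\mathcal X_t$, the value $\mathcal Q_{t+1}(x,\xi_{[t]})$ is finite, and $Q_{t+1}(x,\xi_{[t+1]})-\mathcal Q_{t+1}(x,\xi_{[t]})$ is $\sigma_t$-sub-Gaussian given $\xi_{[t]}$.
- **(Mt.3′)** Almost surely, $Q_{t+1}(\cdot,\xi_{[t+1]})$ is finite and $\chi_t(\xi_{[t+1]})$-Lipschitz on $\mathcal X_t$, and $\mathbb E[\chi_t\mid\xi_{[t]}]\le L_t$.
- **(Mt.4)** Almost surely, the restriction of $X_{t+1}(\cdot,\xi_{t+1})$ to $\mathcal X_t$ is a continuous multifunction.

The hypotheses of [9] imply these; finiteness follows from [9, Proposition 3]. Under the first three conditions, $f$ is continuous on the compact set $X_1$, so it has a minimizer $x^*$.

Fix $\theta\in(0,1/4]$, put $\kappa:=1+7\theta$, and choose numbers

$$H_t\ge n_t\Big[\log^+\frac{L_tD_t}{\sigma_t}+17\log\frac{16}{\theta}\Big].\tag{7}$$

The next proposition refines the stagewise decomposition of [9, 12]. Underestimation of $f$ has to be controlled on all of $X_1$, whereas overestimation matters only at $x^*$.

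**Proposition 1.** *Assume (Mt.1), (Mt.2), (Mt.3′) and $N_{t+1}\ge512\theta^{-2}n_t\log n_t$ for $t=1,\dots,K$. Then $\hat f$ is almost surely bounded on $X_1$, and the following hold.*

*(a) There is a random variable $Z$ such that $f-\hat f\le Z$ on $X_1$ almost surely, and*

$$\log\mathbb Ee^{\lambda Z}\le\lambda\kappa\sum_{t=1}^K\Big(\frac{H_t}{\lambda_t}+\frac{\lambda_t\sigma_t^2}{2N_{t+1}}\Big)$$

*whenever $0<\lambda_t\le\theta N_{t+1}/(16\sigma_t)$ and $0<\lambda\le P_t\lambda_t$ for all $t$.*

*(b) The variable $\Gamma:=\hat f(x^*)-f(x^*)$ satisfies $\log\mathbb Ee^{\lambda\Gamma}\le\lambda^2v/2$ for all $\lambda\ge0$, where $v:=\sum_t\sigma_t^2/(P_tN_{t+1})$.*

**Proof.** We identify a node with its history. Almost surely, no node lies in an exceptional set of the assumptions. For a node $\nu$ of stage $t\le K$, with successors $\nu'$, and for $x\in\mathcal X_t$, put

$$Y_\nu(x):=\mathcal Q_{t+1}(x,\nu)-\frac1{N_{t+1}}\sum_{\nu'}Q_{t+1}(x,\nu'),\qquad e_\nu(x):=\mathcal Q_{t+1}(x,\nu)-\hat{\mathcal Q}_{t+1}(x,\nu).$$

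At the leaves put $e_\nu:=0$. Given $\iota>0$, let $y_{\nu'}$ be an $\iota$-optimal point of the problem defining $Q_{t+1}(x,\nu')$. Comparing the true and the sampled infima gives

$$Y_\nu(x)-\iota+\frac1{N_{t+1}}\sum_{\nu'}e_{\nu'}(y_{\nu'})\ \le\ e_\nu(x)\ \le\ Y_\nu(x)+\frac1{N_{t+1}}\sum_{\nu'}\sup e_{\nu'}.\tag{8}$$

Each $Y_\nu$ is Lipschitz on a bounded set. By backward induction, each $e_\nu$ is bounded. At the root $e_\nu=f-\hat f$, so $\hat f$ is bounded on $X_1$.

Let $\mathbb E_t$ denote integration over the later stages, with the tree fixed up to stage $t$.

(a) Let $Z_t$ be the average of $\sup_{\mathcal X_t}Y_\nu$ over the nodes of stage $t$, and let $Z:=\sum_tZ_t$. The right inequality in (8) gives $f-\hat f\le Z$.

Apply Theorem 1 at the node $\nu$ with $u=\lambda_t\sigma_t/N_{t+1}$. Since $\lambda/P_t\le\lambda_t$, Jensen's inequality yields

$$\log\mathbb E_t\exp\Big(\frac{\lambda}{P_t}\sup Y_\nu\Big)\le\frac{\lambda}{P_t\lambda_t}\,\kappa\Big(H_t+\frac{\lambda_t^2\sigma_t^2}{2N_{t+1}}\Big).$$

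Under $\mathbb E_t$, the variable $Z_t$ is an average of $P_t$ independent suprema of this kind. Hence $\log\mathbb E_te^{\lambda Z_t}$ is at most $P_t$ times the right-hand side. The variables $Z_1,\dots,Z_{t-1}$ are determined by the tree up to stage $t$, so successive conditioning proves (a).

(b) Put $v_T:=0$ and $v_t:=\sigma_t^2/N_{t+1}+v'_{t+1}$. Here $v'_{t+1}:=v_{t+1}$ in the identical scheme and $v'_{t+1}:=v_{t+1}/N_{t+1}$ in the standard scheme. Then $v_1=v$.

We claim that, almost surely, $\mathbb E_te^{-\lambda e_\nu(x)}\le e^{\lambda^2v_t/2}$ for all nodes $\nu$ of stage $t$, all $x$ and all $\lambda\ge0$. This is trivial for $t=T$.

For the inductive step, fix the tree up to stage $t+1$, so that the $y_{\nu'}$ are fixed points. Use the left inequality in (8). In the identical scheme apply convexity of the exponential, and in the standard scheme apply independence of the subtrees. In both cases

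$$\mathbb E_{t+1}e^{-\lambda e_\nu(x)}\le\exp\big(-\lambda Y_\nu(x)+\lambda\iota+\lambda^2v'_{t+1}/2\big).$$

The points $y_{\nu'}$ no longer appear, so no measurable selection is needed. Let $\iota\to0$, apply $\mathbb E_t$ and use (Mt.2). This proves the claim, and (b) is the case of the root with $x=x^*$. $\square$

The next theorem is our replacement for Theorem 4 of [9].

**Theorem 2.** *Assume (Mt.1), (Mt.2) and (Mt.3′) for $t=1,\dots,K$. If $\delta=0$, assume (Mt.4) as well. Put $\mu:=1$ if the scheme is standard or if $H_1=\dots=H_K$, and $\mu:=4$ otherwise. If*

$$N_{t+1}\ \ge\ \frac{2\mu\kappa^2\sigma_t^2K^2}{\Delta^2}\Big(\sqrt{H_t+\ell_t}+\sqrt{\ell_t}\Big)^2\ \vee\ \frac{512}{\theta^2}\big(H_t+\ell_t+n_t\log n_t\big)\tag{9}$$

*for $t=1,\dots,K$, then $\mathbb P[\emptyset\ne\hat S^\delta\subseteq S^\epsilon]\ge1-\alpha$. In particular, every vector satisfying (9) is viable.*

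**Proof.** Write

$$A_t:=\sqrt{H_t+\ell_t},\qquad B_t:=\sqrt{\ell_t},\qquad b:=\frac{\Delta}{K\sqrt\mu},$$

$$s_t:=\frac{b}{\sqrt2\,\kappa(A_t+B_t)},\qquad\lambda_t:=\frac{\sqrt2A_t}{s_t}=\frac{2\kappa A_t(A_t+B_t)}{b}.$$

By (9), $\sigma_t^2/N_{t+1}\le s_t^2$ and $\lambda_t\sigma_t/N_{t+1}\le\sqrt2A_t/\sqrt{N_{t+1}}\le\theta/16$.

Let $0<\lambda\le\min_tP_t\lambda_t$, and apply Chernoff's bound to both parts of Proposition 1. With probability at least $1-2e^{-\ell}=1-\alpha$,

$$Z+\Gamma\le b\sum_{t=1}^K\frac{2A_t^2-B_t^2}{2A_t(A_t+B_t)}+\frac\ell\lambda+\sqrt{2\ell v}.\tag{10}$$

We show that the right-hand side is at most $\Delta$ for a suitable $\lambda$.

*Identical scheme.* Let $A:=\min_tA_t$, $B:=\sqrt{\ell/K}$ and $\lambda:=\min_t\lambda_t$. Then

$$\frac\ell\lambda\le\frac{KbB^2}{2A(A+B)},\qquad\sqrt{2\ell v}\le\frac{KbB}{A+B}.$$

If the $H_t$ are equal, the three terms in (10) add up to at most $Kb=\Delta$. Otherwise, since $B\le A$, they add up to at most $Kb(1+\frac14+\frac12)\le2Kb=\Delta$.

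*Standard scheme.* For $t\ge2$ we have $\lambda_1/\lambda_t\le2A_1^2\le N_2\le P_t$, so we may take $\lambda:=\lambda_1$. Each term with $t\ge2$ contributes $b$ to (10). The term $t=1$ and $\ell/\lambda$ together contribute at most $bA_1/(A_1+B_1)$. Moreover $s_t^2\le4A_1^2s_1^2$ and $\sum_{t\ge2}1/P_t\le2/N_2$, so

$$v\le s_1^2\big(1+8A_1^2/N_2\big)\le\kappa^2s_1^2.$$

Hence $\sqrt{2\ell v}\le bB_1/(A_1+B_1)$, and the total is at most $Kb=\Delta$.

On the event $Z+\Gamma\le\Delta$, every $\hat x\in\hat S^\delta$ satisfies

$$f(\hat x)\le\hat f(\hat x)+Z\le\hat f(x^*)+\delta+Z=f(x^*)+\delta+Z+\Gamma\le f(x^*)+\epsilon.$$

It remains to see that $\hat S^\delta\ne\emptyset$ almost surely. For $\delta>0$ this holds because $\hat f$ is bounded. For $\delta=0$ we argue as in [9, Appendix C]. At every node, $\hat{\mathcal Q}_T$ is continuous by (Mt.3′). For $2\le t\le K$, the sampled multifunctions $X_t(\cdot,\xi_t)$ are continuous on $\mathcal X_{t-1}$ and have nonempty values in the compact set $\mathcal X_t$. Berge's maximum theorem and backward induction show that $\hat f$ is continuous on $X_1$, so it attains its minimum. $\square$

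The second term of (9) is free of $\Delta$ and of the tails of $\chi_t$. Since $n_t\le H_t$, it is at most $512\theta^{-2}\log(en_t)(H_t+\ell_t)$. It is therefore dominated by the first term as soon as

$$\Delta\le\frac{\theta K\sigma_t}{16\sqrt{\log(en_t)}}.\tag{11}$$

We now pass to classes of problems. Let $\mathcal C_1(\sigma,M,n)$ consist of all $T$-stage problems that satisfy (Mt.1), (Mt.2), (Mt.3′) and (Mt.4) with

$$\sigma_t\le\sigma,\qquad L_tD_t\le M,\qquad n_t\le n\qquad(t=1,\dots,K),$$

and also (M0) when the identical scheme is used. Let $\mathcal C_0(\sigma,M,n)$ be the subclass in which (M0) holds and each $\chi_t$ equals the constant $L_t$.

The rate function of a constant $L_t$ is infinite at $\gamma L_t$ for every $\gamma>1$. Hence, for all $\gamma$ and $\beta$, the class of [9, Corollary 2] lies between $\mathcal C_0$ and $\mathcal C_1$.

For $M\ge\sigma$, recall that $H=n\log(eM/\sigma)$ and define

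$$\Phi_t:=\frac{2\sigma^2K^2}{\Delta^2}\Big(\sqrt{H+\ell_t}+\sqrt{\ell_t}\Big)^2,\qquad\Phi:=\prod_{t=1}^K\Phi_t.$$

By (6), $\Phi$ is the expression (3) or (4) without the $o(1)$. The following lower bound covers every way of distributing the sample sizes among the stages. It is proved in Appendix C.

**Theorem 3.** *For each $\eta\in(0,1/8]$ there are $R_\eta\ge1$ and $c_\eta>0$, depending only on $\eta$, with the following property. Let $T\ge2$, $n\ge1$, $\alpha\le1/4$, $M\ge R_\eta\sigma$ and $\Delta\le c_\eta\sigma$. Then, for either scheme,*

$$N(\epsilon,\delta,\alpha;\mathcal C_0)\ge(1-4\eta)^{2K}\,\Phi.$$

**Corollary 1.** *Fix either scheme. Let $\mathcal C_0\subseteq\mathcal C\subseteq\mathcal C_1$, $T\ge2$, $n\ge1$ and $\alpha\le1/4$.*

*(a) For each $\eta\in(0,1)$ there are $R'_\eta,c'_\eta>0$, depending only on $\eta$, such that*

$$(1-\eta)^K\Phi\le N(\epsilon,\delta,\alpha;\mathcal C)\le(1+\eta)^K\Phi$$

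*whenever $M\ge R'_\eta\sigma$ and $\Delta\le c'_\eta\sigma/\sqrt{\log(en)}$.*

*(b) There are absolute constants $c,C>0$ such that $c^K\Phi\le N(\epsilon,\delta,\alpha;\mathcal C)\le C^K\Phi$ whenever $M\ge\sigma$ and $\Delta\le c\sigma/\sqrt{\log(en)}$.*

**Proof.** Apply Theorem 2 with $\sigma_t=\sigma$ and the common value $H_t=n[\log(M/\sigma)+17\log(16/\theta)]$, so that $\mu=1$. Under (11), the first term of (9) is the larger one. It exceeds $1/\theta$, so rounding it up costs a factor of at most $1+\theta$.

If $M/\sigma$ is large in terms of $\theta$, then $H_t\le(1+\theta)H$. This gives a viable vector with $N_{t+1}\le\kappa^2(1+\theta)^2\Phi_t$, and a small $\theta$ yields the upper bound in (a). For (b), take $\theta=1/4$ and note that $H_t\le71H$.

The lower bound in (a) is Theorem 3 with $\eta/8$ in place of $\eta$. For (b), apply Theorem 3 with $\eta=1/8$ and with $\sigma/R_{1/8}$ in place of $\sigma$. This shrinks the class and divides each $\Phi_t$ by at most $R_{1/8}^2$. $\square$

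For the identical scheme, the geometric mean of the best branching numbers therefore has the exact order

$$\frac{\sigma^2}{\Delta^2}\Big[K^2\,n\log\frac{eM}{\sigma}+K\log\frac2\alpha\Big].$$

So the factor $K^{2K}$ observed in [9] is necessary. On the other hand, (2) is too large by a factor of order $\log^K(1/\Delta)$ as $\Delta\to0$, and its confidence term is too large by a factor $K$ in every stage. The two schemes also differ as $\alpha\to0$: the identical scheme needs order $\ell^K$ scenarios, and the standard scheme needs order $\ell$.

Our last result shows that correcting the SAA objective cannot lower the constant. By a *rule* we mean a possibly randomized procedure that knows the costs and constraints, observes the sample of the identical scheme, and returns a point of $X_1$. The proof is in Appendix C.

**Theorem 4.** *For each $\eta\in(0,1/8]$ there are $R_\eta,c_\eta>0$, depending only on $\eta$, with the following property. Let $M\ge R_\eta\sigma$, $\epsilon\le c_\eta\sigma$ and $\log K\le c_\eta H$. Suppose that a rule with sample sizes $N_2,\dots,N_T$ returns an $\epsilon$-solution with probability at least $3/4$ on every instance of $\mathcal C_0$. Then*

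$$\prod_{t=2}^TN_t\ge\Big[(1-5\eta)\,\frac{2\sigma^2K^2H}{\epsilon^2}\Big]^K.$$

This matches (3) when $\delta=0$ and $\ell=o(KH)$.

## 4 Concluding Remarks and Open Questions

The sample complexity of the class introduced in [9] is given by (3). It does not involve the parameters $\gamma$ and $\beta$, and an integrable Lipschitz modulus is enough for the formula to hold. With standard conditional sampling, stagewise independence can be dropped too, and the answer is (4).

Corollary 1 does not cover $M<\sigma$ or coarse tolerances, and outside the range (11) we claim no improvement on the size of (2). The instances in our lower bounds have finite decision sets, so convex subclasses may need fewer scenarios. We also leave open whether SAA has the best constant among all rules when $\ell$ is comparable to $KH$.

## Appendices

## Appendix A - Auxiliary Lemmas

**Lemma 1.** *Let $W$ be the maximum of at most $e^h$ variables, each $b$-sub-Gaussian. Then $\log\mathbb Ee^{sW}\le sb\sqrt{2h}+s^2b^2/2$ for all $s>0$.*

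**Proof.** For $q\ge1$, Jensen's inequality gives $\log\mathbb Ee^{sW}\le q^{-1}\log\mathbb Ee^{qsW}\le h/q+qs^2b^2/2$. Take $q=1+\sqrt{2h}/(sb)$. $\square$

**Lemma 2.** *If $U$ is $2$-sub-Gaussian and $\mathbb E|U|\le a$, then $\log\mathbb Ee^{sU}\le7\sqrt a\,s^2$ for $0\le s\le1/4$.*

**Proof.** From $e^z\le1+z+z^2e^{|z|}/2$ and the Cauchy–Schwarz inequality,

$$\mathbb Ee^{sU}\le1+\frac{s^2}2\sqrt a\,\big(\mathbb E|U|^3e^{|U|/2}\big)^{1/2}.$$

Since $z^3\le11e^{z/2}$ for $z\ge0$, the last expectation is at most $11\,\mathbb Ee^{|U|}\le22e^2<14^2$. $\square$

The next statement is Kolmogorov's converse exponential inequality [6, Lemma 8.1], specialized to random signs.

**Lemma 3.** *For each $\eta\in(0,1/2)$ there is $C_\eta\ge1$ with the following property. Let $\zeta_i$ be finitely many independent uniform signs, let $w_i$ be real numbers, and put $b^2=\sum_iw_i^2>0$. If $y\ge C_\eta$ and $C_\eta\,y\max_iw_i^2\le b^2$, then*

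$$\mathbb P\Big[\sum_iw_i\zeta_i>(1-\eta)b\sqrt{2y}\Big]\ge e^{-(1-\eta)y}.$$

## Appendix B - Proof of Theorem 1

We combine the classical chaining method (see [6, Chapter 11]) with a stratification of the sample by the size of the modulus. The stratification is in the spirit of Ossiander's adaptive truncation [8].

Put $R:=\max\{1,LD/\sigma\}$, $Y(x,\xi):=(g(x)-G(x,\xi))/\sigma$ and $V:=(\chi+L)/(2L)$. Each $Y(x,\xi)$ is $1$-sub-Gaussian, and $\mathbb EV\le1$. Since $g$ is $L$-Lipschitz, $Y(\cdot,\xi)$ is $(2RV/D)$-Lipschitz.

For $a\in(0,1]$, take a maximal $aD/(4R)$-separated subset of $\mathcal X$. By comparison of volumes it has at most $(1+8R/a)^n\le e^{h(a)}$ points, where

$$h(a):=h_\circ+n\log(1/a),\qquad h_\circ:=n\log(12R).$$

Let $\pi_ax$ be a point of this set nearest to $x$. Then

$$|Y(x,\xi)-Y(\pi_ax,\xi)|\le aV(\xi)/2.\tag{12}$$

**Step 1: the remainder beyond a fine net.** Let $\mathcal R_a:=\sup_x\sum_{j}[Y(x,\xi^j)-Y(\pi_ax,\xi^j)]$. We claim that, for $0<a\le e^{-64}$ and $0<s\le1/16$,

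$$\log\mathbb Ee^{s\mathcal R_a}\le h_\circ+128s^2n\log_2n+2Na^{1/8}.\tag{13}$$

Put $r:=\log(1/a)\ge64$, and partition the values of $\xi$ into

$$\Xi_0:=\{V\le e^{r/2}\},\qquad\Xi_k:=\{e^{2^{k-2}r}<V\le e^{2^{k-1}r}\}\quad(k\ge1).$$

By Markov's inequality, $\mathbb P(\xi\in\Xi_k)\le e^{-2^kr/4}$ for $k\ge1$. Write $\pi^k$ for $\pi_{a^{2^k}}$. By (12), $|Y(x,\xi)-Y(\pi^kx,\xi)|\le\sqrt a/2$ on $\Xi_k$, for every $k\ge0$.

Fix a vector $\mathbf k=(k_1,\dots,k_N)$ of nonnegative integers. Let $J_k:=\{j:k_j=k\}$ and $m_k:=|J_k|$, and let $E_{\mathbf k}$ be the event that $\xi^j\in\Xi_{k_j}$ for all $j$. On this event,

$$\mathcal R_a\le\frac{N\sqrt a}{2}+\sum_{k\ge1:\ m_k>0}W_k,\qquad W_k:=\max_x\sum_{j\in J_k}\big[Y(\pi^kx,\xi^j)-Y(\pi^0x,\xi^j)\big].$$

The sets $J_k$ are deterministic. So, without any conditioning, $W_k$ is the maximum of at most $e^{2h_k}$ variables that are $2\sqrt{m_k}$-sub-Gaussian, where $h_k:=h_\circ+n2^kr$. Put $y_k:=m_k2^kr$. The Cauchy–Schwarz inequality and Lemma 1 give

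$$\mathbb E\big[e^{sW_k}\mathbf 1\{\xi^j\in\Xi_k\ \forall j\in J_k\}\big]\le\big(\mathbb Ee^{2sW_k}\big)^{1/2}e^{-y_k/8}\le\exp\Big(4s\sqrt{m_kh_k}+4s^2m_k-\frac{y_k}8\Big).\tag{14}$$

We have $\sqrt{m_kh_k}\le\sqrt{m_kh_\circ}+\sqrt{ny_k}$. The arithmetic-geometric mean inequality yields

$$4s\sqrt{m_kh_\circ}\le\frac{y_k}{32}+\frac{128s^2h_\circ}{2^kr}\le\frac{y_k}{32}+2^{-k}h_\circ,\qquad4s\sqrt{ny_k}\le\frac{y_k}{32}+128s^2n.$$

If $2^k\ge n$ and $m_k>0$, then $y_k\ge64n$, and so $4s\sqrt{ny_k}\le y_k/32$. The term $128s^2n$ is therefore needed for at most $\log_2n$ values of $k\ge1$.

The sets $J_k$ are disjoint, so by independence the bounds (14) multiply:

$$\mathbb E\big[e^{s\mathcal R_a}\mathbf 1_{E_{\mathbf k}}\big]\le\exp\Big(\frac{sN\sqrt a}2+h_\circ+128s^2n\log_2n\Big)\prod_{j:\ k_j\ge1}\exp\Big(4s^2-\frac{2^{k_j}r}{16}\Big).$$

The sum of the last product over all $\mathbf k$ equals

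$$\Big(1+e^{4s^2}\sum_{k\ge1}a^{2^k/16}\Big)^N\le\exp\big(1.1\,Na^{1/8}\big).$$

Since $s\sqrt a/2\le a^{1/8}/32$, this proves (13).

**Step 2: a finite chain.** Let $w_i:=2^{-i}\theta$ and $a_i:=(w_i/16)^{16}$ for $i\ge0$. Let $I$ be the largest integer with $w_I\ge4u$. Then $I\ge2$ and $a_I\le(u/2)^{16}\le e^{-64}$. The assumption on $\bar H$ gives $h(a_0)\le\bar H$ and $\bar H\ge96n\log2$. Hence $h(a_i)\le(1+i/6)\bar H$.

We have $\sup_x\sum_jY(x,\xi^j)\le U_0+\sum_{i=1}^IU_i+\mathcal R_{a_I}$, where

$$U_0:=\max_x\sum_jY(\pi_{a_0}x,\xi^j),\qquad U_i:=\max_x\sum_j\big[Y(\pi_{a_i}x,\xi^j)-Y(\pi_{a_{i-1}}x,\xi^j)\big].$$

The weights $1-2\theta,w_1,\dots,w_I,\theta$ add up to at most one. By Hölder's inequality, the left-hand side of (5) is at most

$$(1-2\theta)\log\mathbb Ee^{uU_0/(1-2\theta)}+\sum_{i=1}^Iw_i\log\mathbb Ee^{uU_i/w_i}+\theta\log\mathbb Ee^{u\mathcal R_{a_I}/\theta}.\tag{15}$$

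Since $U_0$ is the maximum of at most $e^{\bar H}$ variables that are $\sqrt N$-sub-Gaussian, the first term is at most $(1-2\theta)\bar H+(1+4\theta)Nu^2/2$.

Next, $U_i$ is the maximum of at most $e^{2h(a_i)}$ sums of independent variables. Each variable is $2$-sub-Gaussian and, by (12), has $L^1$ norm at most $a_{i-1}=(w_i/8)^{16}$. As $u/w_i\le1/4$, Lemma 2 gives

$$w_i\log\mathbb Ee^{uU_i/w_i}\le2w_i\Big(1+\frac i6\Big)\bar H+\frac{7(w_i/8)^8}{w_i}Nu^2\le2w_i\Big(1+\frac i6\Big)\bar H+\frac{w_i}4Nu^2.$$

The sum in (15) is thus at most $\frac83\theta\bar H+\frac14\theta Nu^2$.

Finally, use (13) with $s=u/\theta$ and $a=a_I$. The assumption on $N$ gives $128s^2n\log_2n\le Nu^2/2$, and we also have $2Na_I^{1/8}\le Nu^2/2$. So the last term of (15) is at most $\theta(\bar H+Nu^2)$.

The three bounds add up to at most $(1+2\theta)\bar H+(1+7\theta)Nu^2/2$, which proves (5). $\square$

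## Appendix C - A Family of Instances and Proofs of Theorems 3 and 4

Fix $\eta\in(0,1/8]$, and put $h:=(1-\eta)H$ and $m:=\lceil e^h\rceil$. By increasing $R_\eta$, we may assume that $h$ exceeds any given constant depending on $\eta$, and that $2m\le(M/(16\sigma))^n$.

**The instances.** Let $\mathcal I$ be an index set with at most $2m$ elements, split into two nonempty groups $\mathcal I_0$ and $\mathcal I_1$. Let $\mathcal V\subset\mathbb R$ be finite. The data $\xi_2,\dots,\xi_T$ are independent random vectors with values in $\mathcal V^{\mathcal I}$. The first decision will commit to a group. Each decision will also select an index in that group, and the corresponding coordinate of the next data vector is paid.

A maximal $(4\sigma/M)$-separated subset of a ball of radius $1/4$ in $\mathbb R^n$ has at least $(M/(16\sigma))^n$ points, by comparison of volumes. Assign a different such point to each $i\in\mathcal I$. Within distance $\sigma/(2M)$ of it, choose distinct points $z_{i,c}$, $c\in\mathcal V$. The set $\mathcal X$ of all $z_{i,c}$ is finite and has diameter at most $1$. Points with different indices $i$ are at distance at least $3\sigma/M$.

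Let $X_1:=\mathcal X$. Given $\phi_0,\phi_1\in\mathbb R$, define for $i\in\mathcal I_g$, $t\ge2$ and $\xi\in\mathcal V^{\mathcal I}$

$$F_1(z_{i,c}):=\phi_g,\qquad F_t(z_{i,c},\xi):=c,\qquad X_t(z_{i,c},\xi):=\{z_{k,\xi_i}:k\in\mathcal I_g\}.$$

Extend the costs continuously, and put $X_t:=\mathcal X$ at all other arguments. Backward induction gives

$$Q_{t+1}(z_{i,c},\xi_{t+1})=\xi_{t+1,i}+\sum_{r=t+1}^K\min_{k\in\mathcal I_g}\mathbb E\xi_{r+1,k}\qquad(i\in\mathcal I_g).\tag{16}$$

Conditions (M0), (Mt.1) and (Mt.4) hold with $\mathcal X_t=\mathcal X$ and $D_t=1$. Suppose that the centered coordinates of the data are $\sigma$-sub-Gaussian, and that for each $\xi_{t+1}$ the values (16) differ by at most $3\sigma$. Then (Mt.2) holds, and (Mt.3′) holds with $\chi_t\equiv M$. The instance then belongs to $\mathcal C_0$.

**Proof of Theorem 3.** Let $C:=C_\eta$ be as in Lemma 3. Put $\ell':=\ell$ if $\ell\ge\max\{C,\eta^{-1}\log4\}$, and $\ell':=0$ otherwise. Define $\ell'_t$ from $\ell'$ as in (6). For $R_\eta$ large, in both cases,

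$$\sqrt{h+\ell'_t}+\sqrt{\ell'_t}\ge(1-\eta)\big(\sqrt{H+\ell_t}+\sqrt{\ell_t}\big).\tag{17}$$

*The instance.* Take $\mathcal I_0=\{0\}$, $\mathcal I_1=\{1,\dots,m\}$, $\phi_0=0$ and $\phi_1=\epsilon+\eta\Delta$. Put

$$\rho_t:=\sqrt{\frac{\ell'_t}{h+\ell'_t}},\qquad\tau_t:=\sqrt{\frac{h}{h+\ell'_t}}.$$

With independent uniform signs $\zeta_0,\dots,\zeta_m$, drawn afresh for each stage, let

$$\xi_{t+1,0}:=\sigma\zeta_0,\qquad\xi_{t+1,i}:=-\sigma(\rho_t\zeta_0+\tau_t\zeta_i)\quad(1\le i\le m).$$

These coordinates are $\sigma$-sub-Gaussian and differ by at most $2\sqrt2\,\sigma$, so the instance is in $\mathcal C_0$. Also $f=\phi_g$ on group $g$, so no point of group 1 is an $\epsilon$-solution.

Let $\bar\zeta_{\nu,i}$ be the mean of $\zeta_i$ over the successors of the node $\nu$, and let $\operatorname{avg}_t$ denote the average over the nodes of stage $t$. The sampled recursion shows that

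$$\min_{\text{group }1}\hat f-\min_{\text{group }0}\hat f=\phi_1-\sigma(U+W),$$

where

$$U:=\sum_t(1+\rho_t)\operatorname{avg}_t\bar\zeta_{\nu,0},\qquad W:=\sum_t\tau_t\operatorname{avg}_t\max_{1\le i\le m}\bar\zeta_{\nu,i}.$$

The variables $U$ and $W$ are independent. If $\sigma(U+W)\ge(1+\eta)\Delta$, the difference above is at most $\delta$. Then $\hat S^\delta$ contains a point of group 1, and the method fails.

Let $(N'_2,\dots,N'_T)$ be viable for this instance. Put $\ell^*_t:=\ell'$ if $\ell'_t>0$, and $\ell^*_t:=0$ otherwise. We run the method with the sample sizes

$$N_{t+1}:=\max\big\{N'_{t+1},\lceil C(h+\ell^*_t)\rceil\big\}.$$

By viability, it fails with probability at most $\alpha$.

*A lower bound for $U$.* The variable $U$ is a weighted sum of independent signs. Stage $t$ contributes $P_tN_{t+1}$ signs of equal weight, so the variance of $U$ is

$$b^2=\sum_t\frac{(1+\rho_t)^2}{P_tN_{t+1}}.$$

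The largest squared weight is at most $b^2/\min_tP_tN_{t+1}$. If $\ell'>0$, then $\min_tP_tN_{t+1}\ge C\ell'$ in both schemes. Lemma 3 and the inequality $e^{-(1-\eta)\ell}=e^{\eta\ell}\alpha/2\ge2\alpha$ give

$$\mathbb P\big[U\ge(1-\eta)b\sqrt{2\ell'}\big]\ge2\alpha.\tag{18}$$

If $\ell'=0$, then (18) holds by symmetry, because $\alpha\le1/4$.

*A lower bound for $W$.* Put $\beta_t:=\sqrt{2h/N_{t+1}}$. At a node $\nu$ of stage $t$, Lemma 3 with $y=h$ gives

$$q:=\mathbb P\big[\max_i\bar\zeta_{\nu,i}\le(1-\eta)\beta_t\big]\le\big(1-e^{-(1-\eta)h}\big)^m\le\exp(-e^{\eta h})\le(\eta/6)^2.$$

The shortfall $\big((1-\eta)\beta_t-\max_i\bar\zeta_{\nu,i}\big)_+$ vanishes outside this event and is at most $\beta_t+|\bar\zeta_{\nu,1}|$. Its mean is therefore at most $q\beta_t+\sqrt{q/N_{t+1}}\le\eta\beta_t/3$. Markov's inequality, applied to the weighted sum of all shortfalls, yields

$$\mathbb P\Big[W\ge(1-2\eta)\sum_t\tau_t\beta_t\Big]\ge\frac23.\tag{19}$$

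*Conclusion.* The events in (18) and (19) occur together with probability at least $4\alpha/3>\alpha$. On their intersection, $U+W\ge(1-2\eta)\sqrt2\,\Theta$, where

$$\Theta:=b\sqrt{\ell'}+\sum_t\tau_t\sqrt{h/N_{t+1}}.$$

Since the method fails with probability at most $\alpha$, we must have

$$(1-2\eta)\sqrt2\,\sigma\Theta<(1+\eta)\Delta.\tag{20}$$

In particular $\Theta<2\Delta/\sigma$.

Suppose that $N_{t+1}>N'_{t+1}$ for some $t$. Then $N_{t+1}\le2C(h+\ell^*_t)$. Recalling that $P_t=1$ when $\ell^*_t>0$, we get

$$\Theta\ge\frac{\sqrt{\ell^*_t}+h/\sqrt{h+\ell^*_t}}{\sqrt{N_{t+1}}}\ge\sqrt{\frac{h+\ell^*_t}{N_{t+1}}}\ge\frac1{\sqrt{2C}}.$$

This is impossible if $c_\eta\le(8C)^{-1/2}$. Hence $N_{t+1}=N'_{t+1}$ for all $t$.

By the Cauchy–Schwarz inequality, $b\sqrt{\ell'}\ge\sum_t(1+\rho_t)\sqrt{\ell'_t/N_{t+1}}$. Moreover $\rho_t\sqrt{\ell'_t}+\tau_t\sqrt h=\sqrt{h+\ell'_t}$. With (17), this gives

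$$\Theta\ge\sum_t\frac{\sqrt{h+\ell'_t}+\sqrt{\ell'_t}}{\sqrt{N_{t+1}}}\ge\frac{(1-\eta)\Delta}{\sqrt2\,\sigma K}\sum_t\sqrt{\frac{\Phi_t}{N_{t+1}}}.$$

Substituting in (20),

$$\frac1K\sum_t\sqrt{\frac{\Phi_t}{N'_{t+1}}}<\frac{1+\eta}{(1-\eta)(1-2\eta)}\le\frac1{1-4\eta}.$$

The arithmetic-geometric mean inequality now gives $\prod_tN'_{t+1}\ge(1-4\eta)^{2K}\Phi$. $\square$

**Proof of Theorem 4.** We use the mixture method of sparse signal detection (see [3]), hiding one favorable index in each stage. Take two groups of $m$ indices each, $\phi_0=\phi_1=0$ and $\mathcal V=\{-\sigma,\sigma\}$. It suffices to prove that

$$\sum_{t=1}^K(1-2\eta)\sqrt{2h/N_{t+1}}\le\epsilon/\sigma.\tag{21}$$

Indeed, the theorem then follows from the arithmetic-geometric mean inequality and $(1-2\eta)^2(1-\eta)\ge1-5\eta$.

Suppose that (21) fails. With $c_\eta\le\eta/2$, we can choose $0\le\omega_t\le(1-2\eta)\sqrt{2h/N_{t+1}}$ such that $\epsilon/\sigma<\sum_t\omega_t\le\eta$.

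Fix $g\in\{0,1\}$ and $i_1,\dots,i_K\in\mathcal I_g$. Let all coordinates of the data be independent with mean zero, except that $\mathbb E\xi_{t+1,i_t}=-\sigma\omega_t$. The centered coordinates are $\sigma$-sub-Gaussian by Hoeffding's lemma, and the values (16) differ by at most $(2+\eta)\sigma$. So the instance is in $\mathcal C_0$.

Its optimal value is $-\sigma\sum_t\omega_t<-\epsilon$, while $f=0$ on the other group. The rule must therefore select group $g$ with probability at least $3/4$. All these instances have the same costs and constraints.

Let $\mathbb P_g$ be the law of the sample when $i_1,\dots,i_K$ are independent and uniform in $\mathcal I_g$. By the preceding paragraph, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at least $1/2$.

Let $\mathbb P_*$ be the law of the sample when all means are zero. Both $\mathbb P_g$ and $\mathbb P_*$ are products over the stages, and the density of the $t$-th factor of $\mathbb P_g$ with respect to that of $\mathbb P_*$ is

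$$\bar\Lambda_t=\frac1m\sum_{i\in\mathcal I_g}\Lambda_{t,i},\qquad\Lambda_{t,i}:=\prod_{j=1}^{N_{t+1}}\big(1-\omega_t\xi^j_{t+1,i}/\sigma\big).$$

Under $\mathbb P_*$, the $\Lambda_{t,i}$ are independent copies of a variable $\Lambda$ with mean one. For $0\le\omega\le\eta$, Taylor's formula gives

$$\tfrac12\big[(1+\omega)^{1+\eta}+(1-\omega)^{1+\eta}\big]\le1+\frac{\eta(1+\eta)\omega^2}{2(1-\eta)}.$$

Since $N_{t+1}\omega_t^2\le2(1-2\eta)^2h$ and $(1+\eta)(1-2\eta)\le1-\eta$, it follows that

$$m^{-\eta}\,\mathbb E_*\Lambda^{1+\eta}\le e^{-\eta h+\eta(1-2\eta)h}=e^{-2\eta^2h}.$$

This quantity bounds both $\mathbb E_*[\Lambda\mathbf 1_{\Lambda>m}]$ and $m^{-1}\mathbb E_*[\Lambda^2\mathbf 1_{\Lambda\le m}]$. Splitting each $\Lambda_{t,i}$ at the level $m$, we obtain

$$\mathbb E_*|\bar\Lambda_t-1|\le2\,\mathbb E_*[\Lambda\mathbf 1_{\Lambda>m}]+\big(m^{-1}\mathbb E_*[\Lambda^2\mathbf 1_{\Lambda\le m}]\big)^{1/2}\le3e^{-\eta^2h}.$$

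Summing over the stages and using the triangle inequality, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $3Ke^{-\eta^2h}$. If $c_\eta\le\eta^2(1-\eta)/2$, this is at most $3e^{-\eta^2h/2}$, which is less than $1/2$ for $R_\eta$ large. This contradiction proves (21). $\square$
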